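\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[4]

\begin{document}

\title{A Short Convergence Proof for Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over a wireless network builds each global model from the few local models that reach the server. Wan et al. bounded the number of global epochs that such training needs in terms of the local epoch length, the data heterogeneity, the number of uploading clients and the packet loss rate. This paper gives a short, self-contained proof of their bound, with the same constants and under the conditions used in their derivation. One estimate on the spread of the local models controls both local training and aggregation, and one telescoping sum gives the rate. Client selection and packet loss are handled by a single use of Jensen's inequality. The proof also shows that a term neglected in the original derivation can be removed rigorously whenever no client holds more than half of the data.
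\end{abstract}

\begin{IEEEkeywords}
Federated learning, Convergence analysis, Gradient diversity, Partial participation, Packet loss
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} training data are generated on many devices, collecting them at one site is often too costly or too intrusive. Federated learning (FL) \cite{mcmahan} leaves the data in place. Each client runs several steps of stochastic gradient descent (SGD), and a server periodically averages the resulting models.

Over a wireless network, this average is incomplete. Only some clients are scheduled, and some of their packets are lost. A system designer therefore needs to know how many global epochs $G_\epsilon$ suffice to reach accuracy $\epsilon$. The main theorem of Wan, Lu, Fan, Shao, Peng and Letaief \cite[Theorem~1]{wan} answers this question in closed form, and their choice of network parameters rests on it.

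The derivation in \cite{wan} follows the average of the received models through every local step. The random set of received clients then appears in every estimate. Four lemmas are needed: a summation rule for random sets, a second-moment bound, a long estimate of a cross term, and an induction for the resulting recursion. Here we show that the received set need not be followed at all. A stronger bound holds even if just one model arrives in each global epoch, and it is easier to prove.

\subsection{Related works}
The closest work is \cite{wan}, and we know of no other proof of its formula. Its observation that the variance identity turns a gradient diversity $\lambda$ into a factor $\lambda-1$ is also used here. Gradient diversity was studied in \cite{yin}, and \cite{haddadpour} applied it to FL under the Polyak--\L ojasiewicz (PL) condition.

Our tools are standard. Stich \cite{stich} analyzed local SGD through a virtual average of the local models. Li et al. \cite{li} took this average over all clients and treated client selection as an unbiased perturbation at aggregation times, as we do. They assume strong convexity, and their learning rate has an offset of at least the local epoch length $E_l$. This loses the factor $1/E_l$ that multiplies the initial error in \cite{wan}. Recently, \cite{wang} used all-client trajectories to prove stationarity under a general variance condition, with learning rates of order at most $1/E_l$. Separating accumulated gradients into means and martingale noise is taken from \cite[Lemma~4]{scaffold}. Telescoping with quadratic weights appears in \cite[Theorem~4]{karimi} for SGD under the PL condition, and in \cite{spiridonoff,qin} for local SGD.

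\subsection{Contributions}
\begin{enumerate}
\item We prove the bound of \cite{wan} with its exact constants from two short lemmas. Neither lemma involves the number of uploading clients or the loss rate. The proof needs no convexity and no condition linking the learning rate to $E_l$.
\item The derivation in \cite{wan} discards one term as small. We prove the bound with this term, and remove the term under either of two explicit conditions. One of them is that no client holds more than half of the data.
\item The statement in \cite{wan} leaves some conditions implicit, and it is false without them. We state them, identify where \cite{wan} uses them, and give counterexamples for three of them.
\end{enumerate}

\section{System model and Problem formulation}

\subsection{Federated learning process}\label{process}
There are $N$ clients. Client $j$ has $D_j$ samples and a loss function $f_j$ on $\mathbb{R}^d$. With $D=\frac1N\sum_jD_j$ and $q_j=D_j/(ND)$, the global loss is $f=\sum_jq_jf_j$. Its infimum $f^*$ is finite.

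Let $z_r$ be the server model after $r$ global epochs, with $z_0$ fixed. The next global epoch starts at slot $c=rE_l$. Every client sets $w_c^j=z_r$ and computes
\begin{equation}\label{update}
w_{t+1}^j=w_t^j-\eta_t\widetilde g_t^j,\qquad c\le t<c+E_l.
\end{equation}
The stochastic gradient is $\widetilde g_t^j=g_t^j+\xi_t^j$, where $g_t^j=\nabla f_j(w_t^j)$ is the expected gradient and $\xi_t^j$ is the error. Within this epoch, $w_{c+E_l}^j$ always means the local model before aggregation.

\subsection{Communication model}
We use the model analyzed in \cite[Appendix~A]{wan}. The server selects clients $j_1,\dots,j_K$, where $1\le K\le N$. It receives the uploads indexed by a set $I\subseteq\{1,\dots,K\}$ with $|I|\ge K(1-\gamma)$, where $0\le\gamma<1$ is the loss rate. It then forms
\begin{equation}\label{aggregate}
z_{r+1}=\frac1{|I|}\sum_{i\in I}w_{c+E_l}^{j_i}.
\end{equation}
Given $I$ and the training history, each $j_i$ equals $j$ with probability $q_j$. The selections may depend on each other. In particular, for equal weights they may be made without replacement.

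\subsection{Problem formulation}
Given $\epsilon>0$, we seek a learning rate $\eta_t=O(1/t)$ and a number $G_\epsilon$ such that
\begin{equation}\label{goal}
\E f(z_R)-f^*\le\epsilon
\end{equation}
for every positive integer $R\ge G_\epsilon$.

\section{FL Convergence Analysis}

\subsection{Preparations}
\subsubsection{Assumptions on loss function}
\begin{assumption}\label{smooth}
Each $\nabla f_j$ is $L$-Lipschitz. Consequently,
\begin{equation}\label{descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\end{equation}
\end{assumption}

\begin{assumption}\label{pl}
For some $0<\mu\le L$ and all $x$,
\begin{equation}
\|\nabla f(x)\|^2\ge2\mu[f(x)-f^*].
\end{equation}
\end{assumption}

\begin{remark}
Assumption~1 of \cite{wan} displays (\ref{descent}), and the proof of its Lemma~3 uses the Lipschitz property of each $\nabla f_j$. The inequality $\mu\le L$ is automatic unless $f$ is constant.
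\end{remark}

\subsubsection{Assumptions on training gradients}
The following bounds come from Appendices A, B and E of \cite{wan}. All constants are positive, except that $\sigma$ may vanish.

\begin{assumption}\label{noise}
Given the past, the errors $\xi_t^1,\dots,\xi_t^N$ are independent and centered, and $\xi_t^j$ has second moment at most $(C_1\|g_t^j\|^2+\sigma^2)/D_j$.
\end{assumption}

\begin{assumption}\label{bounded}
We have $\|\nabla f(z_0)\|^2\le f_0G^2$. In every slot, $\bar g_t=\sum_jq_jg_t^j$ satisfies
\begin{equation}
C_1\E\|\bar g_t\|^2+\frac{\sigma^2}{\lambda}\le G^2,\qquad
C_1\E\|\bar g_t\|^2\le\frac{G^2}{\phi_0},
\end{equation}
where $\lambda$ is defined next.
\end{assumption}

\subsubsection{Non-i.i.d. data}
\begin{definition}\label{diversity}
The training has gradient diversity at most $\lambda\ge1$ if, in every slot,
\begin{equation}\label{div}
\E\sum_jq_j\|x^j\|^2\le\lambda\,\E\Big\|\sum_jq_jx^j\Big\|^2
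\end{equation}
holds for $x^j=g_t^j$ and for $x^j=\widetilde g_t^j$.
\end{definition}

\begin{remark}
This is Definition~1 of \cite{wan}, required only in expectation. The remark following that definition attaches $\lambda$ to the stochastic gradients, and Lemmas 2 and 3 there apply it to the $g_t^j$. In its Lemma~3, \cite{wan} applies it to stochastic gradients accumulated within an epoch. Remark~\ref{accumulated} below covers that version too.
\end{remark}

\subsection{Results of $G_\epsilon$}
\begin{theorem}\label{main}
Let Assumptions \ref{smooth}--\ref{bounded} hold with $L\ge1$, and let the gradient diversity be at most $\lambda$. For any integer $E_l\ge1$, choose
\begin{equation}\label{rate}
\eta_t=\frac{4}{3\mu\,(t+1+8L/\mu)}.
\end{equation}
Write
\begin{align*}
A&=\frac{\lambda-1}{2DK(1-\gamma)}+\frac{(\lambda-1)E_l}{2C_1\phi_0},\\
\delta&=\frac1{2LKD(1-\gamma)E_l}.
\end{align*}
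Suppose that either (a) $\delta\le A/2$, or (b) $q_j\le\frac12$ for all $j$. Then (\ref{goal}) holds with
\begin{equation}\label{G}
G_\epsilon=\frac{4L^2G^2\lambda}{\epsilon\mu^2}
\Big[\frac{\lambda-1}{2DK(1-\gamma)}+\frac{(\lambda-1)E_l}{2C_1\phi_0}+\frac{f_0}{4E_l}\Big].
\end{equation}
Without (a) or (b), it holds with $\delta$ added inside the bracket. The proof is in Appendices \ref{app_pre}--\ref{app_main}.
\end{theorem}

Formula (\ref{G}) is that of \cite[Theorem~1]{wan}. The derivation there first reaches the bracket with $\delta$ included, and then omits $\delta$ as small compared with each other term. Condition (a) makes that step precise, and condition (b) makes it unnecessary.

The normalization $L\ge1$ is also present in \cite{wan}. The proof there takes $\eta_1=1/(\mu L\lambda)$ and requires $\eta_1\le1/(L\lambda)$, which forces $\mu\ge1$. The statement itself prescribes only the order $O(1/t)$ of the learning rate, and the constants in (\ref{rate}) are our own choice.

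Apart from ensuring that some model arrives, $K$ and $\gamma$ enter our proof only through the inequality $K(1-\gamma)\le N$. Theorem~\ref{main} therefore remains true with $N$ in place of $K(1-\gamma)$ throughout. For system design, (\ref{G}) is thus a valid guarantee, but its dependence on $K$ does not by itself measure the benefit of additional uploads.

\section{Role of the conditions}
The two examples below show that Theorem~\ref{main} fails if the alternative (a)/(b), the diversity of the stochastic gradients, or the normalization $L\ge1$ is simply dropped. They are not used in the proof. In both, $D_j=1$, $E_l=1$, all $N$ models are averaged, and $\eta_t=O(1/t)$ is any positive deterministic learning rate.

\subsection{Gradient noise}
Take $f_j(w)=w^2/2$ on $\mathbb{R}$, $L=\mu=1$ and $z_0=1$. Let the errors be independent and uniform on $\{\pm2\sqrt N\}$. Then $m_t=\E z_t^2$ satisfies
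\[
m_{t+1}=(1-\eta_t)^2m_t+4\eta_t^2\ge\Big(\frac1{m_t}+\frac14\Big)^{-1}.
\]
The sequence $m_t$ is bounded, so Assumption~\ref{bounded} holds for a large $G$ and $f_0=1/G^2$. The expected gradients satisfy (\ref{div}) with $\lambda=1$, for which (\ref{G}) gives $G_\epsilon=1/\epsilon$. However,
\[
\E f(z_R)-f^*\ge\frac2{R+4}>\frac1R\qquad(R>4).
\]
For $N=1$, the only missing hypothesis is the alternative (a)/(b). For $N\ge2$, the only missing hypothesis is (\ref{div}) for the stochastic gradients.

\subsection{Scale of the loss}
Take two clients with exact gradients, $f_j(x,y)=s(x^2+2y^2)/2$ and $z_0=(1,1)$. With $L=2s$, $\mu=s$, $\lambda=1$ and $f_0G^2=5s^2$, formula (\ref{G}) promises a loss of at most $20s^2$ after one epoch. With $u=s\eta_0$, the actual loss is $\frac s2(3-10u+9u^2)\ge s/9$. The formula therefore fails for $0<s<1/180$.

\section{Conclusion}
We gave a short proof of the convergence bound of \cite{wan} for FL over wireless networks. The spread of the local models bounds both the gradient bias during local training and the loss caused by incomplete aggregation. When no client holds a majority of the data, the same gradient estimate also bounds the averaged SGD noise. The closed form of $G_\epsilon$ then holds with no approximation.

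\appendices
\section{Preparations}\label{app_pre}
For a family $x=(x^1,\dots,x^N)$ of random vectors, define its average $\bar x=\sum_jq_jx^j$ and its spread
\[
S(x)=\E\sum_jq_j\|x^j-\bar x\|^2=\E\sum_jq_j\|x^j\|^2-\E\|\bar x\|^2.
\]
All sums over $j$ include all $N$ clients. The spread is a nonnegative quadratic form, and adding a common vector to the $x^j$ does not change it. Inequality (\ref{div}) says that
\begin{equation}\label{div2}
S(x)\le(\lambda-1)\E\|\bar x\|^2.
\end{equation}
Since $\xi_t$ is centered given the past, it is orthogonal to $g_t$ and to all earlier errors, for both forms $S(x)$ and $\E\|\bar x\|^2$.

We abbreviate
\begin{gather*}
V=\frac{\lambda G^2}{ND},\qquad
W=(\lambda-1)\Big(V+\frac{E_lG^2}{C_1\phi_0}\Big),\\
h=\frac4{3\mu},\qquad \tau_t=t+\frac{8L}\mu,\qquad\theta=\min\{2,E_l\}.
\end{gather*}
Then $\eta_t=h/(\tau_t+1)$ and $\tau_t\ge6hL\ge8$. Both lemmas below assume Assumptions \ref{smooth}--\ref{bounded}, Definition~\ref{diversity} and the learning rate (\ref{rate}).

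\section{Lemma \ref{spread}}
\begin{lemma}\label{spread}
In every slot, $\E\|\bar\xi_t\|^2\le V$ and $S(\xi_t)\le W$. In the epoch starting at slot $c$,
\begin{equation}\label{spreadbound}
S(w_t)\le\theta Wh^2\,\frac{t-c}{\tau_c\tau_t},\qquad c\le t\le c+E_l.
\end{equation}
\end{lemma}

\textbf{Proof:}
Use Assumption~\ref{noise} with $q_j/D_j=1/(ND)$, then (\ref{div}) and Assumption~\ref{bounded}:
\begin{align*}
\E\|\bar\xi_t\|^2&=\sum_jq_j^2\,\E\|\xi_t^j\|^2\\
&\le\frac{C_1\sum_jq_j\E\|g_t^j\|^2+\sigma^2}{ND}\le V.
\end{align*}
By orthogonality, (\ref{div2}) and Assumption~\ref{bounded},
\begin{align}
E_lS(g_t)+S(\xi_t)&=(E_l-1)S(g_t)+S(\widetilde g_t)\notag\\
&\le(\lambda-1)\big(E_l\E\|\bar g_t\|^2+\E\|\bar\xi_t\|^2\big)\notag\\
&\le W.\label{W}
\end{align}
All clients start the epoch at the same point. With $k$ ranging over $c\le k<t$, we get
\begin{align}
S(w_t)&\le2S\Big(\sum_k\eta_kg_k\Big)+2S\Big(\sum_k\eta_k\xi_k\Big)\notag\\
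&\le2\sum_k\eta_k^2\big[E_lS(g_k)+S(\xi_k)\big],\label{split}
\end{align}
using Cauchy--Schwarz for the first sum and orthogonality for the second. If $E_l=1$, the two sums are orthogonal, so the factor $2$ can be replaced by $\theta$. Now (\ref{spreadbound}) follows from (\ref{W}) and
\[
\sum_k\eta_k^2\le h^2\sum_k\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)=h^2\,\frac{t-c}{\tau_c\tau_t}.
\]
This proves the lemma.\hfill$\blacksquare$

\section{Lemma \ref{loss}}
\begin{lemma}\label{loss}
Let $\nu=\sup_t\E\|\bar\xi_t\|^2$ and $F_r=\E f(z_r)-f^*$. For every $R\ge1$,
\begin{equation}\label{master}
F_R\le\frac L{\mu^2RE_l}\Big[\|\nabla f(z_0)\|^2+\nu+\frac{3E_l-1}2W\Big].
\end{equation}
\end{lemma}

\textbf{Proof:}
Fix the epoch from $c=rE_l$ to $e=c+E_l$. Put $\Delta_t=\E f(\bar w_t)-f^*$, so that $\Delta_c=F_r$, and put $\omega_t=\tau_t(\tau_t-1)$.

\emph{Local steps.} For $c\le t<e$, let $a=\nabla f(\bar w_t)$ and $b=\bar g_t$. We have $\bar w_{t+1}=\bar w_t-\eta_t(b+\bar\xi_t)$ and $L\eta_t\le\frac16$. Hence (\ref{descent}) gives
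\[
\Delta_{t+1}\le\Delta_t+\eta_t\E\big[-\langle a,b\rangle+\tfrac1{12}\|b\|^2\big]+\tfrac L2\eta_t^2\nu.
\]
The expression in brackets equals
\[
-\tfrac34\|a\|^2+\tfrac98\|a-b\|^2-\tfrac1{24}\|3a-5b\|^2.
\]
Assumption~\ref{pl} gives $\E\|a\|^2\ge2\mu\Delta_t$. Assumption~\ref{smooth} and Jensen's inequality give $\E\|a-b\|^2\le L^2S(w_t)$. Since $\frac32\mu\eta_t=2/(\tau_t+1)$,
\[
\Delta_{t+1}\le\frac{\tau_t-1}{\tau_t+1}\Delta_t+\tfrac98\eta_tL^2S(w_t)+\tfrac L2\eta_t^2\nu.
\]
Multiply by $\omega_{t+1}=\tau_t(\tau_t+1)$, and use (\ref{spreadbound}) with $\tau_c\ge6hL$:
\begin{equation}\label{local}
\omega_{t+1}\Delta_{t+1}\le\omega_t\Delta_t+\frac{Lh^2}2\Big[\nu+\frac38\theta W(t-c)\Big].
\end{equation}

\emph{Aggregation.} Given $I$ and the local models, each summand of (\ref{aggregate}) has mean $\bar w_e$ and variance $\sum_jq_j\|w_e^j-\bar w_e\|^2$. Thus $z_{r+1}$ has conditional mean $\bar w_e$, and Jensen's inequality gives $\E\|z_{r+1}-\bar w_e\|^2\le S(w_e)$. By (\ref{descent}), $F_{r+1}\le\Delta_e+\frac L2S(w_e)$. Multiply by $\omega_e$, and use (\ref{spreadbound}) with $\tau_c\ge8$:
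\begin{equation}\label{global}
\omega_eF_{r+1}\le\omega_e\Delta_e+\frac{Lh^2}2\theta WE_l\Big(1+\frac{E_l-1}8\Big).
\end{equation}

\emph{Summation.} Adding (\ref{local}) for $c\le t<e$ to (\ref{global}) gives
\begin{align*}
\omega_eF_{r+1}-\omega_cF_r
&\le\frac{LE_l}{\mu^2}\Big[\frac89\nu+\theta\,\frac{5E_l+11}{18}W\Big]\\
&\le\frac{LE_l}{\mu^2}\Big[\nu+\frac{3E_l-1}2W\Big].
\end{align*}
For the coefficient of $W$, the last step reads $\frac89\le1$ if $E_l=1$, and $31\le17E_l$ otherwise. Sum over $0\le r<R$ and divide by $\omega_T\ge T^2$, where $T=RE_l$. This gives the last two terms of (\ref{master}). The remaining term is
\[
\frac{\omega_0}{\omega_T}F_0\le\frac{\tau_0^2F_0}{(T+\tau_0)^2}\le\frac{\tau_0F_0}{4T}\le\frac{L\|\nabla f(z_0)\|^2}{\mu^2T},
\]
by Assumption~\ref{pl}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{app_main}
Put $Q=4L\lambda G^2E_l$. Since $L\ge1$, $\lambda\ge1$ and $K(1-\gamma)\le N$,
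\[
\|\nabla f(z_0)\|^2\le\frac{Qf_0}{4E_l},\qquad 2E_lW\le QA,\qquad 2V\le Q\delta.
\]
Let $X=\nu+\frac{3E_l-1}2W$. Lemma~\ref{loss} now gives
\begin{equation}\label{last}
F_R\le\frac{4L^2G^2\lambda}{R\mu^2}\Big[\frac XQ+\frac{f_0}{4E_l}\Big].
\end{equation}
As $\nu\le V$, we have $X/Q\le\frac12\delta+\frac34A$. This is always at most $A+\delta$, and it is at most $A$ under (a). Under (b), independence of the errors and Lemma~\ref{spread} give
\[
\E\|\bar\xi_t\|^2\le\sum_jq_j(1-q_j)\E\|\xi_t^j\|^2=S(\xi_t)\le W.
\]
Then $X\le\frac{3E_l+1}2W\le2E_lW$, so again $X/Q\le A$. In each case (\ref{last}) says that $F_R\le\epsilon G_\epsilon/R$, which proves the theorem.\hfill$\blacksquare$

\begin{remark}\label{accumulated}
Suppose that (\ref{div}) is assumed for the accumulated gradients $u^j=\sum_{k=c}^{t-1}\eta_k\widetilde g_k^j$ instead of the $\widetilde g_t^j$. Then $S(w_t)=S(u)\le(\lambda-1)\E\|\bar u\|^2$. The argument of (\ref{split}), applied to the form $\E\|\bar x\|^2$, bounds this by $\theta W\sum_k\eta_k^2$. Thus (\ref{spreadbound}), the bound $\nu\le V$ and Lemma~\ref{loss} are unchanged. Both conclusions reached in \cite{wan} follow as before: the bound with $\delta$, and the bound (\ref{G}) under (a).
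\end{remark}

\end{document}
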